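# Refining Group Knockoff Discoveries Below the Testable Resolution via a Hedged Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group knockoffs find groups of correlated variants that carry information on a trait. One then wants a small catching set inside each group that still contains a non-null variant. We study how small such sets can be under false discovery rate (FDR) control, when the features have a known positive density and the response model is arbitrary. A fixed set can be tested only if it meets every explanation of the signal that is indistinguishable from the truth. We show that FDR control requires less: a random set need only meet each explanation with high probability. The resulting hedged filter keeps every selected group, and its finite-sample FDR is at most the group-level FDR plus a chosen increment. For groups of bounded size whose candidate explanations are either indistinguishable or well separated from the truth, we find the exact asymptotic minimum of the average set size. For nearly collinear, independent Gaussian groups with incoherent factor loadings and one signal per non-null group, we find the optimal size up to logarithms, under explicit sample-size conditions. In one regime of that model, the filter's sets have bounded size. In the same regime, any valid procedure on a fixed hierarchy needs a constant fraction of the group for all but an expected fraction $2\alpha+o(1)$ of its sets, where $\alpha$ is the FDR level.

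## 1 Introduction

### 1.1 From Group Discoveries to Catching Sets

Knockoff filters select conditionally important features with finite-sample FDR control (Barber and Candès, 2015; Candès et al., 2018). In genetic studies, a variant can often be predicted almost perfectly from its neighbors, and its conditional effect is then very hard to detect. Group knockoffs (Dai and Barber, 2016) recover power by testing blocks of variants, but a selected block may be too large for experimental follow-up.

Gu, Chen and He (2024) ask for the advantages of both resolutions. They want to keep the loci found by group knockoffs and to shrink each to a small *catching set*. We study the guarantee that this goal calls for: most reported sets should contain a non-null variant. How small can the sets be if this must hold for every response model?

### 1.2 Existing Approaches and Their Limitations

The feature-versus-group (FVG) filter of Gu, Chen and He (2024) returns very small sets in practice. Its FDR concerns the hypotheses $X_j\perp Y\mid X_{-B}$, where $B$ is the group of $j$. Under the assumption used in their proof, these are equivalent to the group hypotheses. Any variant of a non-null group therefore counts as a true discovery, and the refinement itself is not covered.

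Bayesian methods such as SuSiE (Wang et al., 2020) and BLiP (Spector and Janson, 2022) do address whether a set contains a signal. Their guarantees depend on the prior and the likelihood.

Frequentist methods usually compute evidence for each member of a prespecified family of sets. Hierarchical testing (Meinshausen, 2008; Mandozzi and Bühlmann, 2016) and KnockoffZoom (Sesia et al., 2020) use nested partitions. Focused BH (Katsevich et al., 2023), KeLP (Gablenz and Sabatti, 2023) and the hypergraph method of Organ et al. (2026) also allow overlapping candidates. The evidence for a set comes from what it adds to all the other features, and under strong collinearity only large sets add anything detectable.

### 1.3 Our Contribution

We show that valid catching sets can be much smaller than the smallest testable set.

Suppose that a group has 100 variants and that the data point to variant 1. Suppose also that any 50 of the other variants reproduce it almost exactly, while no smaller collection does. A testable set must then have at least 51 members. Now report variant 1 together with four others drawn at random. If variant 1 is non-null, this set is correct. If it is null, at least 50 others are non-null, and the four draws miss them all with probability at most $(49/99)^4<0.07$. No sparsity assumption was used.

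We turn this observation into three results.

- **Validity.** For any known feature distribution with a positive density, a *hedged filter* refines any group selection and keeps every selected group. It raises the FDR bound by a chosen amount (Theorem 1).
- **The limit.** Under a separation condition and bounded group sizes, the minimum average size is asymptotically the value of a linear program, a randomized hitting number (Theorem 2). Tests of fixed sets are limited by the integer hitting number. So are fixed hierarchies when each non-null group has one signal (Theorem 3).
- **Rates for large groups.** In the nearly collinear factor model of Section 4, there are $R$ non-null groups of size $L$ and approximate rank $\rho$, with signal strength $\mu$. Under the conditions of Theorem 4, the optimal size is $L/\min\{\rho,\mu^2\sqrt{\rho R}\}$ up to logarithms. The gain over fixed hierarchies can be of order $L$.

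Several ingredients are known. The closest construction is that of *defining sets*, which meet all non-rejected supports (Goeman and Solari, 2011; Heinze-Deml et al., 2018). It corresponds to our filter without randomization. Fractional covers and their rounding go back to Lovász (1975) and Raghavan and Thompson (1987). The gap we use parallels that between deterministic and randomized certificate complexity (Aaronson, 2008).

We also use the likelihood ratios of Grünwald et al. (2024), the selection adjustment of Xu et al. (2024), and a quadratic bound of the kind used for honest confidence balls (Li, 1989; Robins and van der Vaart, 2006). Section 4 relies on an uncertainty principle in the spirit of Donoho and Huo (2001) and on the second-moment method (Ingster and Suslina, 2003).

Section 2 develops the filter, Section 3 gives the general limit, and Section 4 treats the factor model. Section 5 discusses limitations. The theorems are proved in the appendices.

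## 2 Methodology

### 2.1 Problem Statement

We observe $n$ i.i.d. copies of $(X,Y)$, with $X\in\mathbb R^p$ and $Y\in\mathbb R$, collected in $(\mathbb X,\mathbf y)$. Groups $B_1,\dots,B_K$ of size at most $L$ partition the features. Throughout, the law of $X$ is known and has a strictly positive density with respect to a product measure. The *response model*, meaning the law of $Y$ given $X$, is arbitrary.

For a set $S$ of features, consider
$$H_S:\ X_S\perp Y\mid X_{-S}.$$
Let $A^*=\{j:H_{\{j\}}\text{ is false}\}$. Positivity implies
$$H_S\text{ is true}\iff S\cap A^*=\emptyset. \tag{1}$$
Indeed, if $E\{g(Y)\mid X\}$ is almost surely free of $X_S$ and almost surely free of $X_{S'}$, then Fubini's theorem makes it free of $X_{S\cup S'}$. Write $A_k^*=A^*\cap B_k$, $\mathcal K=\{k:A_k^*\ne\emptyset\}$ and $R=|\mathcal K|$.

A procedure reports a family $\mathcal S$ of disjoint nonempty catching sets. Its error rate is
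$$\mathrm{FDR}=E\,\frac{\#\{S\in\mathcal S:S\cap A^*=\emptyset\}}{1\vee|\mathcal S|},$$
where the expectation includes any internal randomization. The procedure is *valid* if $\mathrm{FDR}\le\alpha$ under every response model, for a given $\alpha\in(0,1)$. We measure how often it reports small sets by
$$\pi(z)=E\,\frac{\#\{S\in\mathcal S:|S|\le z\}}{1\vee|\mathcal S|}.$$

### 2.2 Hitting Numbers

Let $\mathcal A$ be a family of nonempty subsets of a group $B$. We think of its members as competing explanations of the signal. Define
$$\kappa_\gamma(\mathcal A)=\min\big\{E|S|:\ P(S\cap A=\emptyset)\le\gamma\text{ for every }A\in\mathcal A\big\}, \tag{2}$$
where the minimum is over laws of a nonempty random set $S\subset B$. This is a linear program, and $S=B$ is always feasible.

The value $\tau(\mathcal A)=\kappa_0(\mathcal A)$ is the size of the smallest nonempty set meeting every member of $\mathcal A$. Its fractional version is
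$$\tau^*(\mathcal A)=\min\Big\{\sum_{j\in B}w_j:\ w\ge0,\ \sum_{j\in A}w_j\ge1\text{ for every }A\in\mathcal A\Big\}.$$
For nonempty $\mathcal A$ and $0<\gamma<1$,
$$(1-\gamma)\tau^*\le\kappa_\gamma\le\lceil\tau^*\log(1/\gamma)\rceil. \tag{3}$$
For the first inequality, take $w_j=P(j\in S)/(1-\gamma)$. For the second, draw $\lceil\tau^*\log(1/\gamma)\rceil$ features independently from the optimal weights $w/\tau^*$. Each draw meets a given $A$ with probability at least $1/\tau^*$.

In the example of Section 1.3, $\tau=51$ and $\tau^*=1+99/50$.

### 2.3 Hedged Filter

Let $\mathcal R\subset\{1,\dots,K\}$ be any data-dependent selection of groups, such as the output of the group knockoff filter. For each $k\in\mathcal R$ we need a *confidence family* $\widehat{\mathcal A}_k$ of nonempty subsets of $B_k$. These families should satisfy
$$E\,\frac{\#\{k\in\mathcal R\cap\mathcal K:\ A_k^*\notin\widehat{\mathcal A}_k\}}{1\vee|\mathcal R|}\le\varepsilon. \tag{4}$$

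> **Algorithm 1: Hedged filter.**
>
> 1. **Input:** selected groups $\mathcal R$ and levels $\varepsilon,\gamma\in(0,1)$.
> 2. Compute confidence families satisfying (4).
> 3. Choose levels $\gamma_k\ge0$ with $\sum_{k\in\mathcal R}\gamma_k\le\gamma|\mathcal R|$. Choose laws on nonempty subsets $S_k\subset B_k$ under which each $A\in\widehat{\mathcal A}_k$ is missed with probability at most $\gamma_k$. By default, minimize the total expected size.
> 4. **Output:** sets $S_k$, $k\in\mathcal R$, drawn from these laws with fresh randomness.

Enlarging a set within its group cannot create an error. Any variants chosen by the FVG filter in a selected group may therefore be added.

### 2.4 Confidence Families

We give two constructions.

**Likelihood families, for general features.** Let $q(\mathbf y\mid\mathbb X)$ be any conditional density fixed in advance, such as a Bayesian marginal likelihood. It need not be correct. For $A\subset B_k$, redraw the columns $B_k\setminus A$ from their conditional law given the other columns, holding $\mathbf y$ fixed. Let $q_{k,A}$ be the resulting average of $q$. Define
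$$e_{k,A}=\frac{q(\mathbf y\mid\mathbb X)}{q_{k,A}},\qquad \widehat{\mathcal A}_k=\Big\{\emptyset\ne A\subset B_k:\ e_{k,A}<\frac{K}{\varepsilon|\mathcal R|}\Big\}, \tag{5}$$
with $e_{k,A}=0$ if the denominator is zero or infinite.

**Tagging families, for centered Gaussian features.** Generate from $X$, without using $Y$, centered jointly Gaussian vectors $F_1,\dots,F_K$ of dimension at most $\rho$. We require fixed unit vectors $a_j$ such that, for all $k$ and $A\subset B_k$,
$$\operatorname{Cov}(F_1,\dots,F_K)\preceq I,\qquad E(F_k\mid X_A,X_{-B_k})\in V_A:=\operatorname{span}\{a_j:j\in A\}. \tag{6}$$
This is always possible with $\rho=L$. Let $\Psi_k=\operatorname{Cov}(X_{B_k}\mid X_{-B_k})$, and take
$$F_k=c\,\Psi_k^{-1/2}\{X_{B_k}-E(X_{B_k}\mid X_{-B_k})\}$$
with $c>0$ small enough. The $a_j$ are then the normalized columns of $\Psi_k^{1/2}$.

Take three disjoint folds of size $n'=\lfloor n/3\rfloor\ge1$. Let $\hat\theta_k^{(l)}$ be the mean of $\operatorname{sign}(Y)F_k$ on fold $l$, and put $t_0=4\sqrt{\log(6p/\varepsilon)/n'}$. The first fold supplies lead variants and a list of candidate groups:
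$$\hat\jmath_k=\arg\max_{j\in B_k}|\langle\hat\theta_k^{(1)},a_j\rangle|,\qquad \ell_k=|\langle\hat\theta_k^{(1)},a_{\hat\jmath_k}\rangle|-t_0,\qquad \mathcal C=\{k:\ell_k>0\}.$$
Let $\Pi_k$ project onto the orthogonal complement of $a_{\hat\jmath_k}$. The other folds bound the total signal that the lead variants leave unexplained:
$$T=\sum_{k\in\mathcal C}\langle\Pi_k\hat\theta_k^{(2)},\Pi_k\hat\theta_k^{(3)}\rangle,\qquad U=\Big(2T+\frac{12\sqrt{|\mathcal C|\rho}}{n'\varepsilon}\Big)_+.$$
Let $P_A$ project onto $V_A$. For $k\in\mathcal R\cap\mathcal C$, set
$$\omega_k=\frac{3U}{\varepsilon|\mathcal R|\ell_k^2},\qquad \widehat{\mathcal A}_k=\Big\{A\subset B_k:\ \|P_Aa_{\hat\jmath_k}\|^2\ge\frac1{1+\omega_k}\Big\}. \tag{7}$$
These are the collections of variants that jointly tag the lead variant well enough. For $k\in\mathcal R\setminus\mathcal C$, use all nonempty subsets of $B_k$.

**Theorem 1.** *Under every response model and for every selection rule $\mathcal R$, the likelihood families satisfy (4). So do the tagging families when $X$ is centered Gaussian. If (4) holds and $\mathcal R$ has group-level FDR at most $\alpha_0$, then Algorithm 1 reports a catching set in every selected group and*
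$$\mathrm{FDR}\le\alpha_0+\varepsilon+\gamma.$$

The proof is in Appendix A.

## 3 The Resolution Limit

### 3.1 Optimal Size of Catching Sets

Fix the true law $P$, with $R\ge1$. For each $k\in\mathcal K$, let $\mathcal A_k$ be a nonempty family of nonempty subsets of $B_k$. We call these families *$\delta$-indistinguishable* if every choice of $A_k\in\mathcal A_k$ admits a response model with two properties:

- it depends only on the features in $\bigcup_{k\in\mathcal K}A_k$;
- its law for the $n$ observations is within total variation distance $\delta$ of the true law.

Define
$$\Phi(\gamma)=\min\Big\{\frac1R\sum_{k\in\mathcal K}\kappa_{\gamma_k}(\mathcal A_k):\ \gamma_k\ge0,\ \frac1R\sum_{k\in\mathcal K}\gamma_k\le\gamma\Big\}.$$

A *refinement procedure* reports at most one subset of each group, and no other sets. Let $\mathrm{Size}$ be its average set size over $\mathcal K$ if it reports all non-null groups, and let $\mathrm{Size}=L$ otherwise.

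For the upper bounds, suppose that $Y$ has a conditional density $f(y\mid x)$ with respect to a $\sigma$-finite measure. The information lost by keeping only $A\subset B_k$ within its group is the squared Hellinger distance
$$h_k(A)=1-E\int\sqrt{f(y\mid X)\,f(y\mid X_A,X_{-B_k})}\,dy.$$
Suppose also that the working density satisfies
$$q(\mathbf y\mid\mathbb X)\ge e^{-H}\prod_{i=1}^nf(y_i\mid x_i). \tag{8}$$
This holds for a mixture that gives weight $e^{-H}$ to the truth. Condition (8) is used only to bound set sizes, since Theorem 1 holds without it.

**Theorem 2.**

*(a) If the families $\mathcal A_k$ are $\delta$-indistinguishable, every valid refinement procedure has $E(\mathrm{Size})\ge\Phi(\alpha+\delta)$.*

*(b) Assume (8), fix $\eta\in(0,1)$, and put*
$$t=\tfrac32\log(2^{L+1}K/\eta)+\tfrac12\log(K/\varepsilon)+\tfrac12H.$$
*With probability at least $1-\eta$, the likelihood families satisfy*
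$$\kappa_\gamma(\widehat{\mathcal A}_k)\le\kappa_\gamma\big(\{\emptyset\ne A\subset B_k:\ nh_k(A)\le t\}\big)\quad\text{for all }k\in\mathcal R\text{ and all }\gamma.$$

*(c) Consider a sequence of problems satisfying (8), with $L$ bounded and $\alpha$ fixed. Suppose that the families $\mathcal A_k$ are $o(1)$-indistinguishable and*
$$\min_{k\in\mathcal K}\ \min_{A\subset B_k,\ A\notin\mathcal A_k}\frac{nh_k(A)}{1+H+\log K}\longrightarrow\infty. \tag{9}$$
*Then the infimum of $E(\mathrm{Size})$ over valid refinement procedures is $\Phi(\alpha)+o(1)$. Algorithm 1 attains it with likelihood families, $\mathcal R=\{k:e_{k,\emptyset}\ge K/\varepsilon\}$, $\gamma=\alpha-2\varepsilon$, and $\varepsilon\to0$ slowly enough.*

The proof is in Appendix B. With one non-null group, the limit is $\kappa_\alpha(\mathcal A_k)$. By (3), this equals the fractional hitting number up to factors depending only on $\alpha$.

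### 3.2 Comparison with Fixed Sets and Hierarchies

A *fixed hierarchy* is a family of sets, each contained in a group, any two of which are nested or disjoint. It may depend on the law of $X$, but not on the sample. Nested partitions computed from a known correlation matrix are an example.

**Theorem 3.** *Let the families $\mathcal A_k$ be $\delta$-indistinguishable.*

*(a) If $k\in\mathcal K$, $S\subset B_k$ and $|S|<\tau(\mathcal A_k)$, every level-$\alpha$ test of $H_S$ has power at most $\alpha+\delta$.*

*(b) Suppose that each non-null group contains exactly one non-null feature. Every valid procedure that reports only members of a fixed hierarchy satisfies*
$$\pi(z)\le2\alpha+\delta\qquad\text{for all }z<\min_{k\in\mathcal K}\tau(\mathcal A_k).$$

The proof is in Appendix C. Part (b) applies to KeLP on nested partitions, whatever knockoffs, importance statistics and tuning parameters are used, provided the procedure is valid.

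## 4 Nearly Collinear Gaussian Groups

We now let the groups grow and drop condition (9). In the following model, each variant can be imputed accurately from the others, although no single variant tags it.

### 4.1 Model and Implementation

Each group has size $L=N\rho$ for an integer $N\ge2$, and
$$X_j=\langle a_j,F_k\rangle+\sqrt v\,\xi_j,\qquad j\in B_k,\quad 0<v\le1. \tag{10}$$
The vectors $F_k\sim\mathcal N(0,I_\rho)$ and the variables $\xi_j\sim\mathcal N(0,1)$ are all independent. For a constant $M\ge1$, the loadings within each group satisfy:

- **(A)** They form $N$ orthonormal bases of $\mathbb R^\rho$.
- **(B)** $|\langle a_i,a_j\rangle|\le\chi:=M\sqrt{(\log L)/\rho}$ for $i\ne j$.
- **(C)** $\frac12\|u\|^2\le\|\sum_ju_ja_j\|^2\le\frac32\|u\|^2$ whenever $u$ has at most $s:=\lfloor\rho/\{M\log(eN)\}\rfloor$ nonzero entries.

When $\log L=o(\rho)$, independent uniformly random bases satisfy these conditions with probability tending to one, for a large absolute constant $M$ (Appendix D.4).

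We use the tagging families, drawing $F_k$ from its conditional law given $X_{B_k}$. Condition (6) holds because the groups are independent and the columns of $\operatorname{Cov}(F_k,X_A)$ are the $a_j$, $j\in A$.

Step 3 of Algorithm 1 then has an explicit feasible choice. For $k\in\mathcal R\cap\mathcal C$, put
$$\sigma_k=\begin{cases}s,&\omega_k<1,\\ \min\big[s,\{2\chi^2(1+\omega_k)\}^{-1}\big],&\omega_k\ge1,\end{cases}$$
and report
$$S_k=\{\hat\jmath_k\}\cup\big\{\lceil(L/\sigma_k)\log(1/\gamma)\rceil\text{ independent uniform draws from }B_k\big\}. \tag{11}$$
Report $B_k$ instead if the number of draws would exceed $L$, or if $k\in\mathcal R\setminus\mathcal C$. Given $s$ and $\chi$, this takes polynomial time. Appendix D.1 verifies feasibility, so Theorem 1 applies under every response model.

### 4.2 Optimal Rates

We evaluate set sizes under the model
$$Y=b\sum_{k\in\mathcal K}X_{j_k}+e,\qquad j_k\in B_k,\quad b>0,\quad Rb^2\le1, \tag{12}$$
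where $R\ge1$ and $e\sim\mathcal N(0,1)$ is independent noise. Write
$$\mu^2=nb^2,\qquad D=\min\{\rho,\ \mu^2\sqrt{\rho R}\}.$$
Rule (11) does not use $b$, $R$ or the linear form of (12).

**Theorem 4.** *Fix $M$ and $\alpha,\varepsilon,\gamma,\eta\in(0,1)$. There is a constant $C$ with the following property. Consider any sequence of models (10) and (12) satisfying (A)–(C), with $\rho\to\infty$, $\log L=o(\rho)$ and $\mu^2\ge C\log p$.*

*(a) With probability at least $1-\eta-o(1)$, the following holds whenever $|\mathcal R|\ge R/2$. For every $k\in\mathcal R\cap\mathcal K$, the set (11) contains $j_k$ and*
$$|S_k|\le C\,\frac LD\log L.$$
*If also $R\mu^4\ge C\rho$, then $|S_k|\le CN\log(eN)$. The choice $\mathcal R=\mathcal C$ equals $\mathcal K$ with probability tending to one, and has group-level FDR at most $\varepsilon$ under every response model.*

*(b) Suppose that $\mu^2R\rho v\to0$. Every valid procedure satisfies $\pi(z)\le\alpha+z/N+o(1)$, uniformly in $z$. If also $n\ge R\rho$, it satisfies*
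$$\pi\Big(\frac{L}{D\log^4L}\Big)\le\alpha+o(1).$$

*(c) Suppose that $\mu^2R\rho v\to0$. Every valid procedure on a fixed hierarchy satisfies $\pi(s\lfloor N/2\rfloor)\le2\alpha+o(1)$.*

The proof is in Appendix D. Under the conditions of (b), parts (a) and (b) identify $L/D$ as the optimal size up to logarithms. Part (b) covers arbitrary procedures, including those that report several sets per group.

For the largest gap, take $N=2$, $R\ge\rho$, $\mu^2=C\log p$ and $v$ as in (c). This is the order of signal strength needed for a Bonferroni-significant marginal association. The hedged filter catches every signal in a set of bounded size. A valid procedure on a fixed hierarchy needs more than $s\asymp L$ variants in all but an expected fraction $2\alpha+o(1)$ of its sets.

## 5 Discussions

The resolution at which a fixed set can be tested is not the limit of valid fine-mapping. A testable set must meet all competing explanations at once. A catching set need only meet each one with high probability, and Theorem 4 shows that the two sizes can differ by a factor of order $L$.

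The gain requires output that varies between runs or samples. With $K=1$, Theorem 3(a) implies that a valid refinement procedure reports any particular set smaller than $\tau$ with probability at most $\alpha+\delta$. In rule (11), the lead variant is stable under (12), while the added variants protect against dense alternatives. The gain also depends on the geometry. If every minimal explanation is a single tagging variant, then $\tau^*=\tau$ and hedging helps little.

Our results are theoretical, and we have not evaluated the filter on genetic data. The general linear program is exponential in the group size, and the fast rule (11) takes condition (C) as known. Efficient approximations for general correlation matrices remain open, as does the optimal construction of several catching sets within one group.

## Appendix A: Proof of Theorem 1

**FDR bound.** Condition on everything before Step 4. If $A_k^*\in\widehat{\mathcal A}_k$, then $S_k$ is false with conditional probability at most $\gamma_k$. The conditional expectation of the false discovery proportion is therefore at most
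$$\frac{|\mathcal R\setminus\mathcal K|}{1\vee|\mathcal R|}+\frac{\#\{k\in\mathcal R\cap\mathcal K:A_k^*\notin\widehat{\mathcal A}_k\}}{1\vee|\mathcal R|}+\gamma.$$
Taking expectations gives the bound.

**Likelihood families.** By (1), the columns $B_k\setminus A_k^*$ are independent of $\mathbf y$ given the other columns. Hence $q_{k,A_k^*}$ is the conditional expectation of $q$ given $\mathbf y$ and those other columns, and $Ee_{k,A_k^*}\le1$. For $k\in\mathcal R\cap\mathcal K$, definition (5) gives
$$\frac{1\{A_k^*\notin\widehat{\mathcal A}_k\}}{|\mathcal R|}\le\frac\varepsilon K\,e_{k,A_k^*}.$$
Summing and taking expectations proves (4).

**Tagging families.** Let $\theta_k=E\{\operatorname{sign}(Y)F_k\}$. By (1), $E\{\operatorname{sign}(Y)\mid X\}$ is a function of $(X_{A_k^*},X_{-B_k})$. Since $F_k\perp Y\mid X$, condition (6) gives
$$\theta_k\in V_{A_k^*}. \tag{13}$$

The variable $W=\operatorname{sign}(Y)\langle F_k,a_j\rangle$ is bounded in absolute value by that of a centered Gaussian of variance at most one. For an independent copy $W'$, Jensen's inequality gives
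$$Ee^{\lambda(W-EW)}\le E\cosh\{\lambda(W-W')\}\le E\cosh(2\lambda W)\le e^{2\lambda^2}.$$
Thus the event
$$\mathcal E=\{|\langle\hat\theta_k^{(1)}-\theta_k,a_j\rangle|\le t_0\text{ for all }k\text{ and }j\in B_k\}$$
satisfies
$$P(\mathcal E^c)\le2pe^{-n't_0^2/8}=\frac{\varepsilon^2}{18p}\le\frac\varepsilon3. \tag{14}$$

Condition on the first fold, and assume $\mathcal C\ne\emptyset$, since otherwise coverage is automatic. Put $Q=\sum_{k\in\mathcal C}\|\Pi_k\theta_k\|^2$. The statistic $T$ is the inner product of two independent vectors of dimension at most $|\mathcal C|\rho$. They have the same mean, of squared norm $Q$. By (6), each has covariance at most $I/n'$. Therefore
$$ET=Q,\qquad \operatorname{Var}(T)\le\frac{2Q}{n'}+\frac{|\mathcal C|\rho}{n'^2}. \tag{15}$$
Use Chebyshev's inequality and $\sqrt{2Qx}\le Q/2+x$. With probability at least $1-\varepsilon/3$,
$$Q-T\le\frac Q2+\frac3{n'\varepsilon}+\frac{\sqrt{3|\mathcal C|\rho/\varepsilon}}{n'}\le\frac Q2+\frac{6\sqrt{|\mathcal C|\rho}}{n'\varepsilon},$$
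and hence $Q\le U$.

Suppose that $\mathcal E$ holds, $Q\le U$ and $\mathcal R\ne\emptyset$. At most $\varepsilon|\mathcal R|/3$ groups in $\mathcal C$ have $\|\Pi_k\theta_k\|^2>3U/(\varepsilon|\mathcal R|)$. For every other $k\in\mathcal R\cap\mathcal C$, we have $|\langle\theta_k,a_{\hat\jmath_k}\rangle|\ge\ell_k>0$, and (13) gives
$$\|P_{A_k^*}a_{\hat\jmath_k}\|^2\ge\frac{\langle\theta_k,a_{\hat\jmath_k}\rangle^2}{\|\theta_k\|^2}\ge\frac1{1+\omega_k}.$$
These groups are covered, as are the non-null groups in $\mathcal R\setminus\mathcal C$. The two failure probabilities and the exceptional fraction sum to at most $\varepsilon$. ∎

## Appendix B: Proof of Theorem 2

**(a)** For $k\in\mathcal K$, let $\widetilde S_k=S_k$ on the event that all non-null groups are reported. Let $\widetilde S_k=B_k$ otherwise. Choose $A_k\in\mathcal A_k$ to maximize $P(\widetilde S_k\cap A_k=\emptyset)$, and call the maximum $\gamma_k$.

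Let $Z$ be the fraction of reported sets that miss $\bigcup_kA_k$, with $Z=0$ if nothing is reported. Under the response model associated with this choice, $Z$ is at most the false discovery proportion. Validity and indistinguishability give $E_PZ\le\alpha+\delta$.

Sets reported in null groups miss $\bigcup_kA_k$, so they can only increase $Z$. Consequently
$$\frac1R\sum_{k\in\mathcal K}1\{\widetilde S_k\cap A_k=\emptyset\}\le Z,$$
and $R^{-1}\sum_k\gamma_k\le\alpha+\delta$. By (2), $E|\widetilde S_k|\ge\kappa_{\gamma_k}(\mathcal A_k)$. Since $\mathrm{Size}\ge R^{-1}\sum_k|\widetilde S_k|$, part (a) follows.

**(b)** Fix $k$ and $A\subset B_k$, possibly empty, with $nh_k(A)>t$. Let $f_n$ be the true conditional density of $\mathbf y$ given $\mathbb X$. Let $f_{n,A}$ be its true conditional density given $(\mathbb X_A,\mathbb X_{-B_k})$. Since $q_{k,A}$ is a conditional density given the same columns,
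$$E\frac{q_{k,A}}{f_{n,A}}\le1,\qquad E\sqrt{\frac{f_{n,A}}{f_n}}=\{1-h_k(A)\}^n\le e^{-t}.$$
Put $u=2^{L+1}K/\eta$. Markov's inequality and the definition of $t$ give
$$P\Big(\frac{q_{k,A}}{f_{n,A}}>u\Big)\le\frac1u,\qquad P\Big(\frac{f_n}{f_{n,A}}<\frac{ue^HK}{\varepsilon}\Big)\le\sqrt{\frac{ue^HK}{\varepsilon}}\,e^{-t}=\frac1u.$$
By (8), $q_{k,A}\ge e^{-H}f_{n,A}>0$ almost surely. Outside the two displayed events, (8) also gives $e_{k,A}\ge K/\varepsilon$.

There are at most $K2^L$ pairs $(k,A)$. Hence, with probability at least $1-\eta$,
$$e_{k,A}\ge K/\varepsilon\quad\text{whenever }nh_k(A)>t. \tag{16}$$
All such $A$ are excluded from $\widehat{\mathcal A}_k$. The claim follows because $\kappa_\gamma$ is monotone in the family.

**(c)** Under any response model, a null group has $Ee_{k,\emptyset}\le1$. The stated selection therefore includes a null group with probability at most $\varepsilon$. By Theorem 1, the filter is valid.

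Take $\eta=\varepsilon\to0$ slowly enough that, by (9), $nh_k(A)>t$ for all $k\in\mathcal K$ and $A\notin\mathcal A_k$. This includes $A=\emptyset$. By (16), with probability at least $1-2\varepsilon$ we have $\mathcal R=\mathcal K$ and $\widehat{\mathcal A}_k\subset\mathcal A_k$ for all $k\in\mathcal K$. Thus
$$E(\mathrm{Size})\le\Phi(\alpha-2\varepsilon)+2\varepsilon L.$$

For $0<\gamma<\gamma'$, replacing each random set by its whole group with probability $1-\gamma/\gamma'$ shows that
$$\Phi(\gamma')\le\Phi(\gamma)\le\Phi(\gamma')+L(1-\gamma/\gamma').$$
So this upper bound and the lower bound in (a) are both $\Phi(\alpha)+o(1)$. ∎

## Appendix C: Proof of Theorem 3

**(a)** Some $A_k\in\mathcal A_k$ is disjoint from $S$. Choose explanations for the other non-null groups arbitrarily. The associated response model satisfies $H_S$, and its data law is within $\delta$ of the truth. The power is therefore at most $\alpha+\delta$.

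**(b)** Let $j_k$ be the non-null feature of group $k\in\mathcal K$. The members of the hierarchy that contain $j_k$ and have size at most $z$ form a chain. Let $S_k^0$ be the largest, or the empty set if there is none. Since $z<\tau(\mathcal A_k)$, we can choose $A_k\in\mathcal A_k$ disjoint from $S_k^0$.

A reported set of size at most $z$ either misses $A^*$ or lies in some $S_k^0$. The expected fraction of the first kind is at most $\alpha$. Sets of the second kind are false under the response model associated with $(A_k)$, so their expected fraction under $P$ is at most $\alpha+\delta$. ∎

## Appendix D: Proof of Theorem 4

Below, $c$ and $C'$ are positive constants depending only on the fixed parameters. They may change between lines. We take $C$ large enough that $\mu\ge1$.

### D.1 Feasibility of (11) and Part (a)

Let $A\subset B_k$ and $j\in B_k\setminus A$, with $|A|<s$. Applying (C) to $A\cup\{j\}$ gives $\|a_j-P_Aa_j\|^2\ge1/2$. Also, the Gram matrix of $(a_i)_{i\in A}$ is at least $I/2$. Together with (B), these facts give
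$$\|P_Aa_j\|^2\le\min\{1/2,\ 2|A|\chi^2\}.$$
By (7), every member of $\widehat{\mathcal A}_k$ therefore contains $\hat\jmath_k$ or has at least $\sigma_k$ elements. Rule (11) misses it with probability at most $\gamma$, as Step 3 requires.

Under any response model, (13) gives $\theta_k=0$ for null groups. On $\mathcal E$, none of them belongs to $\mathcal C$. By (14), the selection $\mathcal C$ has group-level FDR at most $\varepsilon$.

Under (12), $(Y,F_k)$ is jointly Gaussian and $\operatorname{Var}(Y)\le3$. For $k\in\mathcal K$,
$$\theta_k=\sqrt{\frac2{\pi\operatorname{Var}(Y)}}\;b\,a_{j_k}.$$
For large $C$ we have $\|\theta_k\|\ge5t_0$, and eventually $\chi\le1/2$. By (14), $P(\mathcal E)\to1$. On $\mathcal E$,
$$\mathcal C=\mathcal K,\qquad \hat\jmath_k=j_k,\qquad \ell_k\ge\|\theta_k\|/2\ge cb,\qquad Q=0.$$
By (15), $T\le\sqrt{R\rho/\eta}/n'$ with conditional probability at least $1-\eta$. On this event, $|\mathcal R|\ge R/2$ implies
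$$\omega_k\le\frac{C'\sqrt{\rho/R}}{\mu^2}\qquad\text{for all }k\in\mathcal R\cap\mathcal K.$$
Consequently
$$\frac L{\sigma_k}\le\frac Ls+2L\chi^2(1+\omega_k)\le C'L\log L\,\Big(\frac1\rho+\frac1{\mu^2\sqrt{\rho R}}\Big).$$
This proves the first size bound. If $R\mu^4\ge C\rho$ with $C$ large, then $\omega_k<1$. In that case $L/\sigma_k=L/s\le C'N\log(eN)$, which proves the second.

### D.2 Part (c) and the First Bound in Part (b)

For a coefficient vector $\beta$, put $u_k(\beta)=\sum_{j\in B_k}\beta_ja_j$. The linear response model with coefficients $\beta$ is
$$Y=\sum_k\langle u_k(\beta),F_k\rangle+\sqrt v\,\langle\beta,\xi\rangle+e.$$
Call the data law obtained by deleting the middle term the *ideal law*. It depends on $\beta$ only through the vectors $u_k(\beta)$.

Even if all the $F_k$ and $\xi$ are observed, the Kullback–Leibler divergence between the actual and ideal laws is $nv\|\beta\|^2/2$. Every $\beta$ used below, including the true one, satisfies
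$$\|\beta\|^2\le C'R\rho b^2. \tag{17}$$
Since $\mu^2R\rho v\to0$, Pinsker's inequality puts the two laws within $o(1)$ in total variation, uniformly over these $\beta$.

*Part (c).* By (A), $\sum_{j\in B_k}a_ja_j^{\mathsf T}=NI$. A set $S\subset B_k$ of size at most $s\lfloor N/2\rfloor$ splits into $\lfloor N/2\rfloor$ pieces of size at most $s$. Condition (C) gives
$$\sum_{j\in B_k\setminus S}a_ja_j^{\mathsf T}\succeq(N-3N/4)I\succeq I/2.$$
So $ba_{j_k}$ has a representation on $B_k\setminus S$ with squared coefficient norm at most $2b^2$. Using such a representation in every non-null group preserves the ideal law. The families
$$\mathcal A_k=\{A\subset B_k:\ |B_k\setminus A|\le s\lfloor N/2\rfloor\}$$
are therefore $o(1)$-indistinguishable. They have $\tau(\mathcal A_k)=s\lfloor N/2\rfloor+1$, and Theorem 3(b) applies.

*First bound in part (b).* In each non-null group, choose one of the $N$ bases uniformly and expand $ba_{j_k}$ in it. The ideal law is the same for every choice. Under that law, the data are independent of the chosen bases. A reported set of size at most $z$ then meets the support with conditional probability at most $z/N$. The expected fraction of reported sets that miss the support is at most $\alpha+o(1)$, by validity. Hence $\pi(z)\le\alpha+z/N+o(1)$.

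### D.3 The Second Bound in Part (b)

Put
$$z=\frac L{D\log^4L},\qquad m=\lceil\mu^2\sqrt{\rho R}\,\log^2L\rceil.$$
If $m>s$, then $D\ge c\rho/\log^3L$. Thus $z/N\to0$, and the first bound suffices. Assume from now on that $m\le s$. Then $D=\mu^2\sqrt{\rho R}$, $mz/L\to0$ and $Rm\le L^3$.

**Step 1: Reduction to a Gaussian mean model.** All coefficient vectors below vanish outside the groups in $\mathcal K$. Let $\mathbb F$ be the $n\times R\rho$ matrix of their factors, and let $u$ stack the vectors $u_k(\beta)$, $k\in\mathcal K$. Under the ideal law, $\mathbf y\sim\mathcal N(\mathbb Fu,I)$ given the factors and $\xi$.

Since $R\rho\le n$, the Gaussian operator norm bound (Davidson and Szarek, 2001) gives $\|\mathbb F\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. On this event, the response can be generated from an independent vector $\zeta\sim\mathcal N(3\sqrt n\,u,I)$ as
$$\mathbf y=\frac{\mathbb F\zeta}{3\sqrt n}+e',\qquad e'\sim\mathcal N\Big(0,\ I-\frac{\mathbb F\mathbb F^{\mathsf T}}{9n}\Big).$$
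Up to $o(1)$ in total variation, uniformly under (17), any procedure is thus a randomized function of $\zeta$. Under the truth, block $k$ of $\zeta$ has mean $\nu a_{j_k}$, where $\nu=3\mu$.

**Step 2: A random alternative explanation.** Fix a non-null group and write $j=j_k$. By (A),
$$a_j=\sum_{i\in B_k\setminus\{j\}}\frac{\langle a_i,a_j\rangle}{N-1}\,a_i.$$
Partition $B_k\setminus\{j\}$ into $m$ cells with sizes between $L/(4m)$ and $2L/m$. Let $d_i$ be the size of the cell containing $i$, and define
$$w_i=\frac{d_i\langle a_i,a_j\rangle}{N-1},\qquad\text{so that}\qquad |w_i|\le\bar w:=\frac{4\rho\chi}m.$$
Draw one index $I_l$ uniformly from each cell, independently. Give it coefficient $bw_{I_l}$, and give all other features of the group coefficient zero. Do this independently across non-null groups.

The definitions give, for large $L$,
$$1\le m\bar w^2=\frac{16M^2\rho\log L}{m}\le C'\rho,\qquad \nu^2\bar w\le\frac{C'}{\sqrt R\,\log^{3/2}L}. \tag{18}$$
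In particular, (17) holds. Under this alternative, the mean of block $k$ of $\zeta$ moves by
$$\Delta=\nu\Big(\sum_{l=1}^mw_{I_l}a_{I_l}-a_j\Big),\qquad E\Delta=0.$$
By (B), (C) and (18), every realization satisfies
$$\|\Delta\|^2\le5\nu^2m\bar w^2,\qquad \max_{i\in B_k}|\langle a_i,\Delta\rangle|\le\nu(\bar w+m\bar w\chi+1)\le C'\nu\log L. \tag{19}$$

**Step 3: The mixture is indistinguishable from the truth.** Let $\Delta'$ be an independent copy of $\Delta$, and condition on it. Then
$$\langle\Delta,\Delta'\rangle=\sum_{l=1}^m(Z_l-EZ_l),\qquad Z_l=\nu w_{I_l}\langle a_{I_l},\Delta'\rangle,$$
with independent $Z_l$. By (18) and (19), $|Z_l|\le C'/\sqrt{\log L}\le1/2$ for large $L$. By (A) and (19),
$$\sum_lEZ_l^2\le\nu^2\bar w^2\,\frac{4m}L\,N\|\Delta'\|^2\le\frac{20\nu^4(m\bar w^2)^2}{\rho}\le\frac{C'}{R\log^2L}.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$Ee^{\langle\Delta,\Delta'\rangle}\le\exp\Big(\frac{C'}{R\log^2L}\Big).$$
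For one block, the left side is the second moment, under the truth, of the likelihood ratio of the mixture. Over all $R$ independent blocks, that second moment is at most $\exp(C'/\log^2L)\to1$. The mixture law and the true law of $\zeta$ are therefore within $o(1)$ in total variation.

**Step 4: Small sets miss the random support.** Work under the mixture in the Gaussian mean model. For a feature $i$, let
$$g_i=\frac{\#\{S\in\mathcal S:\ i\in S,\ |S|\le z\}}{1\vee|\mathcal S|}.$$
Then $0\le g_i\le1$ and $\sum_ig_i\le z$.

Changing one index $I_l$, with all others fixed, moves the mean of $\zeta$ by at most $2\nu\bar w\le C'/\log^{3/2}L$. Consider two unit-covariance Gaussian laws $P_0,P_1$ whose means are at such a distance $d$. Under $P_1$, their log likelihood ratio is $\mathcal N(d^2/2,d^2)$. Hence every $[0,1]$-valued function $g$ satisfies
$$E_1g\le2E_0g+P_1\Big(\frac{dP_1}{dP_0}>2\Big)\le2E_0g+e^{-c\log^3L}.$$
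Averaging over the other indices and over the value of $I_l$ under $P_0$ gives
$$E(g_i\mid i\text{ is drawn})\le2Eg_i+e^{-c\log^3L}.$$
Each feature is drawn with probability at most $4m/L$, and these probabilities sum to $Rm$. The expected fraction of reported sets that have size at most $z$ and meet the support is therefore at most
$$\frac{8mz}{L}+Rm\,e^{-c\log^3L}=o(1).$$
By validity and Step 1, the expected fraction that miss the support is at most $\alpha+o(1)$. So $\pi(z)\le\alpha+o(1)$ under the mixture. Steps 3 and 1 transfer this bound to the truth. ∎

### D.4 Existence of the Loadings

Take $N$ independent uniformly random orthonormal bases. For vectors in different bases, $P(|\langle a_i,a_j\rangle|>x)\le2e^{-\rho x^2/2}$. A union bound gives (B) with probability tending to one when $M\ge3$.

For a fixed unit vector $u$ with blocks $u^{(1)},\dots,u^{(N)}$, the vector $\sum_ju_ja_j$ has the law of $\sum_l\|u^{(l)}\|o_l$, where the $o_l$ are independent and uniform on the sphere. Its norm is a 1-Lipschitz function of $(o_l)$ and has mean square one. Concentration on products of spheres (Ledoux, 2001) gives, for each fixed $x\in(0,1)$ and large $\rho$,
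$$P\Big(\Big|\,\big\|\textstyle\sum_ju_ja_j\big\|^2-1\Big|>x\Big)\le2e^{-c(x)\rho}.$$
By Theorem 5.2 of Baraniuk et al. (2008), this inequality implies the two-sided bound in (C) whenever $s\log(L/s)\le c\rho$, with probability at least $1-2e^{-c\rho}$. Our choice of $s$ meets this requirement when $M$ is large. ∎
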